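# Active Low-Rank Regression: Minimax Rates With and Without the Adjoint

Claude

*Autonomous unpublished manuscript*

## Abstract

In active low-rank regression, a learner chooses $n$ inputs of norm at most one, observes their images under an unknown $p\times d$ matrix of rank at most $r$ in Gaussian noise, and estimates the matrix. We determine the minimax squared Frobenius risk over all adaptive strategies, up to universal constants and with no assumption on the singular values. With $\ell=\log(ed/r)$ and $n\gtrsim d$, the risk is
$$\big(r^2p+rd^2+r^{3/2}d\sqrt{p\ell}\,\big)/n .$$
If the learner may also query the transpose, then for $d\le p$ and $n\gtrsim r\ell$ the risk is
$$r^2\big(p+\ell\sqrt{pd}\,\big)/n .$$
Without the adjoint, adaptivity therefore gains only a constant factor for square matrices, but gains a factor $d/r$ for very tall ones. Both logarithmic terms are necessary. A polynomial-time algorithm attains both rates in $O(\ell)$ rounds, and for square matrices with the adjoint this many rounds are needed.

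## 1 Introduction

Many experiments apply a chosen input to a linear system and record a noisy vector of responses. Examples include stimulating a neural population [15] and probing a solution operator [4]. The system often has low rank, and each trial is costly. Under a fixed isotropic design, reduced-rank regression has risk of order $rd(p+d)/n$ [5]. Such a design sends almost all of its energy into the kernel of the matrix, so it is natural to ask how much an adaptive design can save.

Wagenmaker et al. [15] studied this question as active low-rank regression. They analyze a nuclear-norm estimator under a fixed design and find that good designs depend on the unknown right singular vectors. They then propose an adaptive procedure that estimates these vectors, and report up to a two-fold saving in data. To our knowledge, the minimax risk over adaptive designs has remained open. Boullé et al. [4] ask the related question of what is lost when the adjoint of an operator cannot be queried.

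Existing theory leaves three gaps.

First, a good design must be found without knowing the signal strength. In multi-task representation learning, Chen et al. [6] follow an isotropic warm-up with sampling concentrated on an estimated right singular subspace. We also use this layout. Their warm-up length depends on the condition number and the least singular value, whereas a minimax bound must hold for every spectrum.

Second, the standard method for finding such a subspace is noisy subspace iteration [3, 9], versions of which also appear in bandit problems [10, 12]. It multiplies by both the matrix and its transpose, and its guarantees involve spectral gaps or additional logarithmic factors.

Third, known lower bounds concern other models: sparse vectors [2], general linear measurements [11], or exact products with a full-rank matrix [14, 16]. The last of these do not transfer, since $2r$ exact products with a rank-$r$ matrix and its transpose determine it.

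### 1.1 Summary of contributions

- We determine the minimax risk with and without the adjoint, for every shape and rank, including the logarithmic factors. (Section 4)
- We give an algorithm that attains both rates without knowledge of the spectrum. Its analysis uses spare columns to cancel the noise inside the signal subspace exactly, which leaves one scalar recursion per singular value. (Section 3 and Appendix A)
- We prove matching lower bounds for arbitrary adaptive learners, and stronger ones for learners with few rounds. Without the adjoint, comparison with pure noise is too weak, and we build a reference law from an auxiliary feedback channel. (Appendix B)

## 2 Preliminary

**Data generation.** The unknown matrix $\Theta\in\mathbb R^{p\times d}$ has rank at most $r$, where $1\le r\le\min\{p,d\}$ is known. At time $t=1,\dots,n$ the learner makes a query $x_t$ with $\|x_t\|\le1$.

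- A *forward query* $x_t\in\mathbb R^d$ returns $y_t=\Theta x_t+w_t$.
- An *adjoint query* $x_t\in\mathbb R^p$ returns $y_t=\Theta^\top x_t+w_t$.

The $w_t$ are independent standard Gaussian vectors. Other noise levels follow by scaling.

**Query protocols.** The *forward model* allows only forward queries. The *two-sided model* allows both kinds, and there we assume $d\le p$ without loss of generality. Each query, including its kind, may depend on earlier responses and on a random seed.

An *$L$-round learner* works in $L$ batches of prespecified sizes and chooses each batch before seeing any of its responses. Every learner is an $n$-round learner. A *passive* learner has $L=1$.

**Other notations.** Let $\rho=d/r$ and $\ell=\log(e\rho)$, so that $1\le\ell\le\rho$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. For matrices, $\|\cdot\|$ is the operator norm and $\mathrm{orth}(\cdot)$ is an orthonormal basis of the column space.

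### 2.1 Goals

The risk of a learner is
$$\sup_{\mathrm{rank}(\Theta)\le r}\ \mathbb E\|\hat\Theta-\Theta\|_F^2 .$$
We write $R_{\rm fwd}$ and $R_{\rm two}$ for its infimum over all learners in the two models. The estimate $\hat\Theta$ may have any rank. A secondary goal is to use few rounds.

## 3 A general framework

Let $\mathrm{Query}(X,m)$ submit each column of $X$ as a forward query $m$ times and average the responses. It returns $\Theta X+m^{-1/2}W$, where $W$ is a fresh standard Gaussian matrix. Define $\mathrm{Query}^\top$ in the same way with adjoint queries.

**Algorithm 1 (Active low-rank regression).** Set $k=3r+1$, $J=1+\lceil\log_4\rho\rceil$ and $m=\lfloor n/(6Jk)\rfloor$. If $\min\{p,d\}<4r+2$, run Stage 1 in either model and return $\bar\Theta$. Otherwise:

1. **Stage 1: Isotropic survey (forward model only).** Set $\bar\Theta=\mathrm{Query}(I_d,\lfloor n/(3d)\rfloor)$.
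2. **Stage 2: Subspace search.** Let $X_0=\mathrm{orth}(W_0)$ for a standard Gaussian $W_0\in\mathbb R^{d\times k}$. For $j=1,\dots,J$, set $Z_j=\mathrm{orth}(\mathrm{Query}(X_{j-1},m))$ and
$$X_j=\begin{cases}\mathrm{orth}(\bar\Theta^\top Z_j)&\text{in the forward model},\\ \mathrm{orth}(\mathrm{Query}^\top(Z_j,m))&\text{in the two-sided model}.\end{cases}$$
3. **Stage 3: Estimation.** Return $\hat\Theta=\mathrm{Query}(X_J,\lfloor n/(3k)\rfloor)\,X_J^\top$.

Each stage uses at most $n/3$ queries.

- **The survey** replaces the missing adjoint. It can be a poor estimate of $\Theta$, because its transpose is applied to only a few vectors.
- **The search** starts from a subspace whose squared overlap with each singular vector is about $r/d$. Each iteration improves the overlap by a constant factor for every singular value above a threshold. The remaining singular values are small enough to be missed.
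- **The estimation stage** spends its whole budget on $O(r)$ directions.

In the two-sided model, both halves of an iteration must split their budget $J$ ways. In the forward model, one survey serves all $J$ iterations. This explains why the rates contain $\ell$ and $\sqrt\ell$ respectively.

## 4 A theoretical analysis

### 4.1 Results

**Theorem 4.1 (Minimax rates).** *If $n\ge48d$, then*
$$R_{\rm fwd}\asymp\frac{r^2p+rd^2+r^{3/2}d\sqrt{p\ell}}{n}.$$
*If $d\le p$ and $n\ge48r\ell$, then*
$$R_{\rm two}\asymp\frac{r^2p+r^2\ell\sqrt{pd}}{n}.$$
*Algorithm 1 attains both rates in $O(\ell)$ rounds.*

The lower bounds are a special case of the next theorem. Define
$$\ell_L=L\big(e^{\ell/(32L)}-1\big),\qquad\text{so that}\qquad \ell/32\le\ell_L\le e^{\ell/32}.$$

**Theorem 4.2 (Limited adaptivity).** *For all $n$ and $L$, the risk of every $L$-round learner is at least a universal constant times the corresponding rate of Theorem 4.1, with $\ell$ replaced by $\ell_L$.*

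**Corollary 4.3 (Symmetric matrices).** *For symmetric $d\times d$ matrices of rank at most $r$, with $r\ge2$ and $n\ge48r\ell$, the minimax risk is of order $r^2d\log(ed/r)/n$.*

*Proof.* Forward and adjoint queries coincide, which gives the upper bound. For the lower bound, use $\begin{pmatrix}0&\Theta'\\ \Theta'^\top&0\end{pmatrix}$, padded with zeros if $d$ is odd, where $\Theta'$ is square of size $\lfloor d/2\rfloor$ and has rank at most $\lfloor r/2\rfloor$. One query to this matrix is simulated by two queries to $\Theta'$. ∎

### 4.2 Comparisons

**Comparison with passive learning.** For $n\ge d$, the passive risk is of order $rd(p+d)/n$ in both models. Reduced-rank regression gives the upper bound, and Lemma B.1 gives the lower bound. The table shows $n$ times the risk, up to constants.

| Shape | Passive | Active, forward | Active, two-sided |
|---|---|---|---|
| $p=d$ | $rd^2$ | $rd^2$ | $r^2d\,\ell$ |
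| $p\asymp d^2/r$ | $d^3$ | $rd^2\sqrt\ell$ | $rd^2$ |
| $p\ge d^2\ell/r$ | $rpd$ | $r^2p$ | $r^2p$ |

For square matrices, the adjoint is worth a factor $d/(r\ell)$. For very tall matrices it is worth only a constant, and the learner does as well as if it knew the row space.

**Comparison with previous active learning.** For square matrices and forward queries, no strategy improves on the isotropic design by more than a constant in the worst case. This is consistent with the constant-factor savings reported in [15]. In the two-sided model, Stage 2 is the noisy power method [9]. The new parts are its sharp, gap-free analysis and the proof that no other method avoids its logarithmic cost.

**Number of rounds.** Suppose that $p=d$ and that an $L$-round learner is within a factor $K$ of $R_{\rm two}$. Theorem 4.2 gives $\ell_L\lesssim K\ell$, and hence $L\gtrsim\ell/\log(eK)$. The number of rounds in Algorithm 1 is therefore of optimal order in this case.

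## Appendix A. Results and analysis for the upper bounds

We have $J\le2\ell$ and $k\le4r$. Under the hypotheses of Theorem 4.1, every repetition count that the algorithm uses is therefore positive. The noise variances of the three stages satisfy
$$\tau_0^2\le 6d/n,\qquad \tau^2\le96r\ell/n,\qquad \tau_1^2\le24r/n. \tag{1}$$

If $\min\{p,d\}<4r+2$, the risk is $pd\tau_0^2\le6pd^2/n$. This is $O(r^2p/n)$ when $d<4r+2$ and $O(rd^2/n)$ when $p<4r+2$, as required. From now on, $p,d\ge4r+2$.

### A.1 Risk decomposition

Write $\Theta=U\Sigma V^\top=\sum_{i\le r}\sigma_iu_iv_i^\top$, where $U$ and $V$ have $r$ orthonormal columns and $\sigma_i\ge0$. For $X\in\mathbb R^{d\times k}$ with orthonormal columns, define
$$\varepsilon_i(X)=\min\{\|x-v_i\|^2:\ x\in\mathrm{range}(X),\ V^\top x=e_i\},$$
with $\min\emptyset=\infty$. A minimizer has $\|x\|^2=1+\varepsilon_i(X)$. Define $\varepsilon_i'(Z)$ for $Z\in\mathbb R^{p\times k}$ in the same way, using $U$ and $u_i$.

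We have $\|\Theta(I-XX^\top)\|_F^2=\sum_i\sigma_i^2\|(I-XX^\top)v_i\|^2$. Therefore
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le pk\tau_1^2+\sum_{i\le r}\sigma_i^2\,\mathbb E\min\{1,\varepsilon_i(X_J)\}. \tag{2}$$
The first term is $O(r^2p/n)$. It remains to bound the summands with $\sigma_i>0$.

### A.2 Auxiliary lemmas

As in the analysis of randomized range finders [8], we use the inverse Wishart mean. If $\Gamma\in\mathbb R^{r\times q}$ is standard Gaussian and $q>r+1$, then $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(q-r-1)$.

**Lemma A.1 (Noise cancellation).** *Fix $X$ with $k=3r+1$ orthonormal columns, a vector $x\in\mathrm{range}(X)$, and $\tau>0$. Let $W\in\mathbb R^{q\times k}$ be standard Gaussian. Fix an orthogonal projector $P$ of rank $r$ on $\mathbb R^q$ and a vector $h\in\mathrm{range}(P)$. There is a random $c\in\mathbb R^k$ such that*
$$V^\top Xc=V^\top x,\qquad \tau Wc=h+\zeta,\qquad \mathbb E\|c\|^2\le2\|x\|^2+\frac{\|h\|^2}{r\tau^2},$$
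*where, given $c$, the vector $\zeta$ has law $\mathcal N(0,\tau^2\|c\|^2(I-P))$. The same holds with $U$ in place of $V$.*

*Proof.* Let $c_1$ be the minimum-norm solution of $V^\top Xc_1=V^\top x$. Then $\|c_1\|\le\|x\|$ and $c_1\perp\ker(V^\top X)$. This kernel has dimension at least $2r+1$. Let $\Omega$ have $2r+1$ orthonormal columns inside it.

Write $P=HH^\top$ with $H^\top H=I_r$, and set
$$\Gamma=H^\top W\Omega,\qquad c=c_1+\Omega\,\Gamma^\top(\Gamma\Gamma^\top)^{-1}H^\top(h/\tau-Wc_1).$$
Then $V^\top Xc=V^\top x$ and $\tau PWc=h$. The matrix $\Gamma$ is standard Gaussian and independent of $H^\top Wc_1\sim\mathcal N(0,\|c_1\|^2I_r)$. Since $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/r$,
$$\mathbb E\|c\|^2=\|c_1\|^2+\frac{\|h\|^2/\tau^2+r\|c_1\|^2}{r}.$$
Finally, $c$ depends only on $PW$, which is independent of $(I-P)W$. Hence $\zeta=\tau(I-P)Wc$ has the stated law. ∎

Applying the lemma to $W_0$ with $x=0$, $\tau=1$, $P=VV^\top$ and $h=v_i$ gives
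$$\mathbb E\,\varepsilon_i(X_0)\le\rho. \tag{3}$$

**Lemma A.2 (Scalar recursion).** *Let $a,\lambda\ge0$ and $\sigma>0$. Suppose that $\epsilon_0\le\rho$ and $\epsilon_j\le a+(\lambda^2/\sigma^4)(1+\epsilon_{j-1})$ for $1\le j\le J$. Then $\sigma^2\min\{1,\epsilon_J\}\le2\sigma^2a+2\lambda$.*

*Proof.* This is immediate if $\sigma^2\le2\lambda$. Otherwise $q=\lambda^2/\sigma^4\le1/4$ and $q^{J-1}\rho\le1$, so
$$\epsilon_J\le\tfrac43(a+q)+q^J\rho\le\tfrac43a+\tfrac73q.$$
Now use $\sigma^2q\le\lambda/2$. ∎

### A.3 The two-sided model

Condition on $X_{j-1}$, and let $x$ attain $\varepsilon_i(X_{j-1})$. Apply Lemma A.1 to $x/\sigma_i$, with $P=UU^\top$ and $h=0$. The range of $Z_j$ then contains
$$(\Theta X_{j-1}+\tau W)c=u_i+\zeta,\qquad\text{where } U^\top\zeta=0.$$
Together with the same argument for $\Theta^\top$, this gives
$$\mathbb E\varepsilon_i'(Z_j)\le\frac{2\tau^2p}{\sigma_i^2}\big(1+\mathbb E\varepsilon_i(X_{j-1})\big),\qquad \mathbb E\varepsilon_i(X_j)\le\frac{2\tau^2d}{\sigma_i^2}\big(1+\mathbb E\varepsilon_i'(Z_j)\big).$$
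By (3), Lemma A.2 applies with $a=2\tau^2d/\sigma_i^2$ and $\lambda=2\tau^2\sqrt{pd}$. By Jensen's inequality and $d\le p$, each summand in (2) is at most $8\tau^2\sqrt{pd}$. By (1), their sum is $O(r^2\ell\sqrt{pd}/n)$. ∎

### A.4 The forward model

Write $\bar\Theta=\Theta+\tau_0\Xi$, and condition on the standard Gaussian matrix $\Xi$. Set
$$\Xi_\perp=\Xi(I-VV^\top),\qquad F=\bar\Theta V=U\Sigma+\tau_0\Xi V,$$
$$h_i=-\frac{\tau_0}{\sigma_i}F(F^\top F)^{-1}(\Xi V)^\top u_i .$$
The matrix $F$ has rank $r$ almost surely, and $F^\top(u_i/\sigma_i+h_i)=e_i$.

Condition also on $X_{j-1}$, and let $x$ attain $\varepsilon_i(X_{j-1})$. Apply Lemma A.1 to $x/\sigma_i^2$, with $P$ the projector onto $\mathrm{range}(F)$ and $h=h_i$. The range of $Z_j$ contains $y=u_i/\sigma_i+h_i+\zeta$, where $F^\top\zeta=0$. Thus $x'=\bar\Theta^\top y$ lies in $\mathrm{range}(X_j)$, and
$$V^\top x'=F^\top y=e_i,\qquad x'-v_i=\tau_0\Xi_\perp^\top y .$$

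Since $\zeta$ is centered, the sequence $\epsilon_j=\mathbb E[\varepsilon_i(X_j)\mid\Xi]$ satisfies the hypotheses of Lemma A.2 with
$$a_i=\tau_0^2\big\|\Xi_\perp^\top(u_i/\sigma_i+h_i)\big\|^2+\tau_0^2\|\Xi_\perp\|_F^2\frac{\|h_i\|^2}{r},\qquad \lambda=\sqrt2\,\tau\tau_0\|\Xi_\perp\|_F .$$
This step used only the fresh noise $W$, so reusing the survey causes no difficulty.

It remains to average over $\Xi$. We have
$$F^\top F\succeq\tau_0^2\,(\Xi V)^\top(I-UU^\top)\Xi V .$$
The right side is $\tau_0^2$ times a Wishart matrix with $p-r$ degrees of freedom. It is independent of $(\Xi V)^\top u_i\sim\mathcal N(0,I_r)$. Hence
$$\sigma_i^2\,\mathbb E\|h_i\|^2\le\frac r{p-2r-1}\le\frac{2r}p\le\frac12 .$$
The vector $h_i$ depends only on $\Xi V$, which is independent of $\Xi_\perp$. It follows that
$$\sigma_i^2\,\mathbb Ea_i\le3\tau_0^2d+2\tau_0^2d,\qquad \mathbb E\lambda\le\tau\tau_0\sqrt{2pd}.$$
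By Lemma A.2, conditional Jensen and (1), the sum in (2) is at most
$$r\big(10\tau_0^2d+2\tau\tau_0\sqrt{2pd}\big)\lesssim\frac{rd^2+r^{3/2}d\sqrt{p\ell}}n .\qquad∎$$

## Appendix B. Results and analysis for the lower bounds

We prove Theorem 4.2. Section B.1 treats the terms without logarithms. Sections B.2 and B.3 reduce the remaining terms to a bound along one fixed direction. Sections B.4 and B.5 prove that bound in the two models. Combining one-direction bounds through a determinant is a strategy of Simchowitz, El Alaoui and Recht [14].

We use two standard facts. First, in a linear Gaussian model with a Gaussian prior, the posterior has the usual Gaussian form even under adaptive queries, because the learner's choices cancel from Bayes' rule. Second, if $\Pi\succ0$ and $\mathcal S$ is a subspace, then
$$\mathrm{tr}(\Pi^{-1})\ge\frac{(\dim\mathcal S)^2}{\mathrm{tr}(\Pi|_{\mathcal S})}. \tag{4}$$
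This follows by summing $z^\top\Pi^{-1}z\ge1/(z^\top\Pi z)$ over an orthonormal basis of $\mathcal S$ and applying Cauchy–Schwarz.

### B.1 Linear submodels

**Lemma B.1.** *In both models, every learner has risk at least $r^2p/n$, and every passive learner has risk at least $rpd/(2n)$. In the forward model, every learner also has risk at least $rd^2/n$.*

*Proof.* Put independent Gaussian priors on the entries of $r$ columns and set the other columns to zero. Each query adds at most $p$ to the trace of the posterior precision. Apply (4) and let the prior variance tend to infinity. This gives the bound $(rp)^2/(np)$.

For a passive learner, choose the $r$ columns that receive the least expected forward energy. Forward queries add at most $prn/d$ to the trace in expectation. Adjoint queries, if allowed, add at most $rn\le prn/d$. Jensen's inequality gives the second bound.

For the third bound, use $r$ rows instead. Each forward query adds at most $r$ to the trace, which gives $(rd)^2/(nr)$. ∎

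### B.2 The hard prior

Let $C_1\ge1$ be the universal constant of Lemma B.2 below, and set
$$C_0=8C_1+1,\qquad \kappa=\ell_L/C_0,\qquad \gamma=\kappa r/n,\qquad \Delta=r\sqrt\rho .$$
We make three reductions.

*Large $\rho$.* We may assume that $\rho$ exceeds any given universal constant. Otherwise $\ell_L$ is bounded, and Lemma B.1 with the AM–GM inequality proves the theorem. In particular, $\kappa\le\rho^{1/8}$.

*Large $n$.* We may assume that $n$ is as large as we like for the given $p,d,r,L$. To see this, repeat each query of a learner $q$ times, pass it the sum of the responses divided by $\sqrt q$, and divide its output by $\sqrt q$. The original learner is then being run on $\sqrt q\,\Theta$. The new learner uses $qn$ queries and $L$ rounds, and its risk is smaller by a factor $q$.

*The relevant shapes.* In the two-sided model we may assume $p\le\kappa^2d$, and in the forward model we may assume $\kappa rp\ge d^2$. Otherwise the remaining term is dominated by those of Lemma B.1. In both cases $p\ge d$.

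Now let $\Theta=sAB^\top$, where $A\in\mathbb R^{p\times r}$ and $B\in\mathbb R^{d\times r}$ are independent standard Gaussian matrices. Define $s>0$ by
$$\gamma=s^2\sqrt{pd}\quad\text{(two-sided)},\qquad \gamma=s^4pn\quad\text{(forward)}.$$
In both models,
$$s^2d\le\gamma,\qquad \gamma n\le\Delta. \tag{5}$$
The quantity $s^2rpd$ equals $r^2\kappa\sqrt{pd}/n$ in the two-sided model and $r^{3/2}d\sqrt{p\kappa}/n$ in the forward model. It therefore suffices to show that the Bayes risk is at least $s^2rpd/48$.

Attach to each query a feature in $\mathbb R^r$:
$$\phi_t=\begin{cases}B^\top x_t&\text{for a forward query},\\ (d/p)^{1/4}A^\top x_t&\text{for an adjoint query},\end{cases}\qquad N_T=\Delta I_r+\gamma\sum_{t\le T}\phi_t\phi_t^\top .$$

Let $\mathcal E$ be the event that $\|A\|^2\le4p$ and $d/4\le\sigma_{\min}(B)^2\le\|B\|^2\le4d$. The singular values of a standard Gaussian $q\times r$ matrix lie within $\sqrt r+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ [7]. Hence $\mathbb P(\mathcal E)\ge3/4$ for large $\rho$. On $\mathcal E$,
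$$\|\phi_t\|^2\le4d\rho^{1/8},\qquad \log\det(N_T/\Delta)\le r\log(1+4\rho^{3/4})\le r\ell. \tag{6}$$

**Lemma B.2 (One direction).** *Fix $T\le n$, and let $\phi$ be the feature of a query determined by the seed and the first $T$ responses. For every fixed $\alpha\in\mathbb R^r$,*
$$\mathbb P\big(\mathcal E,\ \langle\phi,\alpha\rangle^2>C_1\,\alpha^\top N_T\alpha\big)\le8e^{-\Delta}.$$

The proof uses only the reductions above and works for every $\kappa\le\rho^{1/8}$ with the same $C_1$. The definition of $\kappa$ is therefore not circular.

### B.3 From one direction to the risk

**Lemma B.3.** *For $\phi$ and $T$ as in Lemma B.2, we have $\mathbb E[\mathbf 1_{\mathcal E}\,\phi^\top N_T^{-1}\phi]\le C_0$.*

*Proof.* Write $N=N_T$ and $\psi=\phi^\top N^{-1}\phi$. Fix an outcome in $\mathcal E$ with $\psi>8C_1$, and let
$$\mathcal B=\{\alpha:\langle\phi,\alpha\rangle^2>C_1\alpha^\top N\alpha\}.$$
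Consider the law $\mathcal N(\bar\alpha,\Delta N^{-1})$, where $\bar\alpha=\sqrt{r\Delta/\psi}\,N^{-1}\phi$.

Under this law, $\alpha^\top N\alpha$ has mean $2r\Delta$, so it is at most $8r\Delta$ with probability at least $3/4$. Also, $\langle\phi,\alpha\rangle\ge\sqrt{r\Delta\psi}$ with probability $1/2$. Thus $\mathcal B$ has probability at least $1/4$.

Since $N\succeq\Delta I$, we have $\|\bar\alpha\|^2\le r$. By (6), the Kullback–Leibler divergence of this law from $\mathcal N(0,I_r)$ is at most
$$\tfrac12\big(r+\log\det(N/\Delta)\big)\le r\ell.$$
Let $\pi$ be the standard Gaussian measure of $\mathcal B$. Data processing gives $\frac14\log(1/\pi)\le r\ell+\log2$, so $\pi\ge e^{-7r\ell}$.

Integrating Lemma B.2 over $\alpha\sim\mathcal N(0,I_r)$ now gives
$$\mathbb P(\mathcal E,\ \psi>8C_1)\le8e^{7r\ell-\Delta}.$$
On $\mathcal E$ we also have $\psi\le4\rho^{5/8}$. For large $\rho$, therefore,
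$$\mathbb E[\mathbf 1_{\mathcal E}\psi]\le8C_1+32\rho^{5/8}e^{-r(\sqrt\rho-7\ell)}\le C_0.\qquad∎$$

*Proof of Theorem 4.2.* Consider a batch that starts after time $T$. By the AM–GM inequality, it increases $\log\det N$ by at most
$$r\log\Big(1+\frac\gamma r\sum_{t\text{ in the batch}}\phi_t^\top N_T^{-1}\phi_t\Big).$$
Sum over the $L$ batches, and apply concavity and Lemma B.3:
$$\mathbb E\big[\mathbf 1_{\mathcal E}\log\det(N_n/\Delta)\big]\le rL\log(1+C_0\kappa/L)=r\ell/32 .$$
By Markov's inequality, with probability at least $1/2$ both $\mathcal E$ and $\log\det(N_n/\Delta)\le r\ell/8$ hold. We work on this event, which is determined by $A$, $B$ and the transcript.

All eigenvalues of $N_n/\Delta$ are at least one, so at most $r/2$ of them exceed $e^{\ell/4}$. By (5), there is a subspace $\mathcal T\subseteq\mathbb R^r$ of dimension $r'\ge r/2$ on which
$$s^2\sum_t\phi_t\phi_t^\top\preceq\frac{\Delta e^{\ell/4}}d\,I=(e/\rho)^{1/4}I\preceq I .$$

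Reveal $B$ to the learner after its last query. The posterior of $A$ is then Gaussian, and its precision is the quadratic form
$$M\mapsto\|M\|_F^2+s^2\sum_{t\text{ forward}}\|MB^\top x_t\|^2+s^2\sum_{t\text{ adjoint}}\|BM^\top x_t\|^2 .$$
Restrict this form to the $pr'$-dimensional space of matrices with rows in $\mathcal T$. Its trace there is at most $2pr'+4s^2dnr'\le3pr'$, because $4s^2dn\le4\kappa r\le p$.

By (4), the posterior covariance of $A$ has trace at least $pr/6$. The posterior covariance of $\Theta=sAB^\top$ then has trace at least $s^2(d/4)(pr/6)$. This holds with probability at least $1/2$, so the Bayes risk is at least $s^2rpd/48$. ∎

### B.4 Proof of Lemma B.2 in the two-sided model

We begin with a reduction that applies to both models. Take $\|\alpha\|=1$, and set $a=A\alpha$ and $b=B\alpha$. Then
$$\Theta=s\,ab^\top+sA(I-\alpha\alpha^\top)B^\top .$$
The vectors $a,b$ are independent standard Gaussians, and they are independent of the second term. Condition on that term and on the seed, and subtract that term's contribution from each response. What remains is a deterministic learner querying $s\,ab^\top$. Let $x$ be the query whose feature is $\phi$.

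In the two-sided model, condition further on $a$. All responses are then linear in $b$. After $T$ responses, the posterior of $b$ is $\mathcal N(\bar b,(I+\Lambda)^{-1})$, where
$$\Lambda=s^2\|a\|^2\sum_{t\le T\text{ forward}}x_tx_t^\top+s^2\sum_{t\le T\text{ adjoint}}\langle a,x_t\rangle^2\,I_d .$$

The posterior mean is a martingale with conditionally Gaussian increments. Their covariances sum to $K=I-(I+\Lambda)^{-1}$, so $\mathbb E\exp(\langle\xi,\bar b\rangle-\xi^\top K\xi/2)=1$ for every $\xi$. Following the method of mixtures [1], integrate over $\xi\sim\mathcal N(0,I)$. Since $K\preceq I$ and $\mathrm{tr}K\le\mathrm{tr}\Lambda$,
$$1=\mathbb E\,\frac{\exp\big(\bar b^\top(I+K)^{-1}\bar b/2\big)}{\det(I+K)^{1/2}}\ge\mathbb E\exp\big(\|\bar b\|^2/4-\mathrm{tr}\Lambda/2\big).$$
Thus $\|\bar b\|^2\le2\,\mathrm{tr}\Lambda+4\Delta$, except with probability $e^{-\Delta}$.

If $x$ is a forward query, then $\langle b-\bar b,x\rangle$ is conditionally a centered Gaussian with variance at most one. Its square exceeds $2\Delta$ with probability at most $e^{-\Delta}$. Outside these two events,
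$$\langle b,x\rangle^2\le4\,\mathrm{tr}\Lambda+12\Delta.$$
On $\mathcal E$ we have $s^2\|a\|^2n\le4\kappa^2r\le\Delta$. Hence
$$\langle\phi,\alpha\rangle^2\le16\Delta+4s^2d\sum_{t\le T\text{ adjoint}}\langle a,x_t\rangle^2\le16\,\alpha^\top N_T\alpha .$$

If $x$ is an adjoint query, exchange the roles of $a$ and $b$. Outside two more events of probability $e^{-\Delta}$ each, on $\mathcal E$,
$$\langle\phi,\alpha\rangle^2\le\sqrt{d/p}\,\Big(16\Delta+4s^2p\sum_{t\le T\text{ forward}}\langle b,x_t\rangle^2\Big)\le16\,\alpha^\top N_T\alpha .$$
This proves the lemma for any $C_1\ge16$. ∎

### B.5 Proof of Lemma B.2 in the forward model

Here conditioning on $a$ would reveal too much, so we integrate it out. After the reduction at the start of B.4, the responses are
$$y_t=sg_ta+w_t,\qquad g_t=\langle b,x_t\rangle .$$
Let $G_t=\sum_{i\le t}g_i^2$, so that $\alpha^\top N_T\alpha=\Delta+\gamma G_T$. Set $C_2=2\cdot160^2+1$ and $C_3=10(C_2+2)$. We will show that for every $\theta\in[\Delta,d]$,
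$$\mathbb P\big(\|a\|^2\le4p,\ \|b\|^2\le4d,\ \gamma G_T\le\theta,\ \langle b,x\rangle^2>C_3\theta\big)\le4e^{-\theta}. \tag{7}$$

For $\theta>d$, the event in (7) is empty. The smallest $\theta\in\{2^j\Delta:j\ge0\}$ with $\gamma G_T\le\theta$ is at most $2\alpha^\top N_T\alpha$. Summing (7) over these levels therefore proves the lemma with $C_1=2C_3$.

Fix $\theta$, and let
$$\bar G=\theta/\gamma,\qquad \eta=(C_2+2)\theta/n .$$
By (5), $n\le\bar G$ and $s^2\bar G\le1$. By the definition of $s$, we have $s^4pn\bar G=\theta$. Since $n$ is large, we may also assume that $\eta\le1/2$ and $16\gamma d^2\le1$.

**Step 1: A side channel.** For the analysis only, we add observations $z_t$ that the learner never sees. As in feedback coding [13], each one transmits the error of a running prediction. With $\hat b_0=0$ and independent $\xi_t\sim\mathcal N(0,1)$, define
$$\hat g_t=\langle\hat b_{t-1},x_t\rangle,\qquad \delta_t=g_t-\hat g_t,\qquad z_t=\sqrt\eta\,\delta_t+\xi_t,\qquad \hat b_t=\hat b_{t-1}+\sqrt\eta\,z_tx_t .$$
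Also define
$$D_t=\sum_{i\le t}\delta_i^2,\qquad S_t=\sum_{i\le t}g_iy_i,\qquad m_t=\frac{S_t}{1+s^2G_t},$$
and define $\hat G_t,\hat S_t,\hat m_t$ with $\hat g$ in place of $g$. All hatted quantities are functions of the sequences $z$ and $y$ alone.

Let $\mathcal F_t=\sigma(b,z_{\le t},y_{\le t})$. We compare three laws. Under each, $b\sim\mathcal N(0,I)$, and $z_t,y_t$ are independent given $\mathcal F_{t-1}$, with the following conditional distributions.

| Law | $z_t$ | $y_t$ |
|---|---|---|
| $\mathbb P$ | $\mathcal N(\sqrt\eta\,\delta_t,1)$ | $\mathcal N\big(s^2g_tm_{t-1},(1+\omega_t)I\big)$ |
| $\mathbb Q$ | $\mathcal N(\sqrt\eta\,\delta_t,1)$ | $\mathcal N(s^2\hat g_t\hat m_{t-1},I)$ |
| $\mathbb Q_0$ | $\mathcal N(0,1)$ | $\mathcal N(s^2\hat g_t\hat m_{t-1},I)$ |

Here $\omega_t=s^2g_t^2/(1+s^2G_{t-1})$. The first row is the true law, because the posterior of $a$ given $\mathcal F_{t-1}$ is $\mathcal N\big(sm_{t-1},I/(1+s^2G_{t-1})\big)$. Under $\mathbb Q_0$, the vector $b$ is independent of $(z,y)$.

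**Step 2: The predictions are accurate under $\mathbb Q$.** The likelihood ratio is
$$\frac{d\mathbb Q}{d\mathbb Q_0}=\exp\Big(\sum_t\sqrt\eta\,\delta_tz_t-\frac{\eta D_n}2\Big).$$
The sum in the exponent telescopes:
$$\sum_t\sqrt\eta\,\delta_tz_t=\sum_t\langle b-\hat b_{t-1},\hat b_t-\hat b_{t-1}\rangle=\langle b,\hat b_n\rangle-\frac{\|\hat b_n\|^2}2+\frac\eta2\sum_tz_t^2\|x_t\|^2 .$$
Under $\mathbb Q_0$, the exponential of the first two terms integrates to one over $b$. Therefore $\mathbb E_{\mathbb Q}\,e^{\eta D_n/2}\le(1-\eta)^{-n/2}\le e^{\eta n}$, and
$$\mathbb Q(D_n>4n)\le e^{-\eta n}. \tag{8}$$

**Step 3: A stopped change of measure.** Call time $t$ *regular* if
$$\|b\|^2\le4d,\qquad G_t\le\bar G,\qquad D_t\le4n,$$
$$\|S_{t-1}\|\le5\sqrt{p\bar G},\qquad \|S_{t-1}-\hat S_{t-1}\|\le10\sqrt{pn}.$$
This event is $\mathcal F_{t-1}$-measurable. Let $\nu$ be the largest $t\in\{0,\dots,T\}$ such that $1,\dots,t$ are all regular. Then $\nu$ is a stopping time.

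For $t\le\nu$, we have $\hat G_t\le9\bar G$ and $|\hat G_t-G_t|\le8\sqrt{n\bar G}$. Consequently,
$$\|m_{t-1}-\hat m_{t-1}\|\le\|S_{t-1}-\hat S_{t-1}\|+s^2\|S_{t-1}\|\,|\hat G_{t-1}-G_{t-1}|\le50\sqrt{pn}.$$
The conditional means of $y_t$ under $\mathbb P$ and $\mathbb Q$ differ by
$$\mu_t=s^2\big(\delta_tm_{t-1}+\hat g_t(m_{t-1}-\hat m_{t-1})\big).$$
The preceding bounds give
$$\Big(\sum_{t\le\nu}\|\mu_t\|^2\Big)^{1/2}\le s^2\Big(2\sqrt n\cdot5\sqrt{p\bar G}+3\sqrt{\bar G}\cdot50\sqrt{pn}\Big)=160\sqrt\theta .$$
Moreover, $\omega_t\le4s^2d\le1/2$ for $t\le\nu$, and $\sum_{t\le\nu}p\omega_t^2\le16\gamma d^2\le1$.

For $t\le\nu$, the one-step likelihood ratio of $y_t$ under $\mathbb P$ against $\mathbb Q$ has conditional $\mathbb P$-mean
$$(1-\omega_t^2)^{-p/2}\exp\Big(\frac{\|\mu_t\|^2}{1-\omega_t}\Big)\le\exp\big(p\omega_t^2+2\|\mu_t\|^2\big).$$
Against $\mathbb Q_0$, the observation $z_t$ contributes a further factor $e^{\eta\delta_t^2}$.

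A likelihood ratio divided by the product of these conditional means is a $\mathbb P$-martingale with mean one. Stopping at $\nu$ shows that, on $\mathcal F_\nu$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le e^{C_2\theta},\qquad \mathbb E_{\mathbb Q_0}\Big(\frac{d\mathbb P}{d\mathbb Q_0}\Big)^2\le e^{C_2\theta+4\eta n}.$$
By Cauchy–Schwarz, every $\mathcal A\in\mathcal F_\nu$ satisfies
$$\mathbb P(\mathcal A)^2\le e^{C_2\theta}\,\mathbb Q(\mathcal A),\qquad \mathbb P(\mathcal A)^2\le e^{C_2\theta+4\eta n}\,\mathbb Q_0(\mathcal A). \tag{9}$$

**Step 4: Four unlikely events.** Each of the following has $\mathbb P$-probability at most $e^{-\theta}$.

(i) $\{\nu<T,\ D_{\nu+1}>4n\}$. This event lies in $\mathcal F_\nu$. Apply (8) and the first bound in (9).

(ii) $\{\nu=T,\ \langle b,x\rangle^2>C_3\theta\}$. Under $\mathbb Q_0$, the query $x$ is independent of $b$, so this event has $\mathbb Q_0$-probability at most $e^{-C_3\theta/2}$. Apply the second bound in (9).

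(iii) $\{\|\sum_{t\le\nu}g_tw_t\|^2>8p\bar G\}$.

(iv) $\{\|\sum_{t\le\nu}\delta_tw_t\|^2>32pn\}$.

For (iii) and (iv), enlarge the filtration by $a$. If $c_t$ is predictable and $\sum_tc_t^2\le v$, then $\mathbb E\exp\langle\xi,\sum_tc_tw_t\rangle\le e^{v\|\xi\|^2/2}$ for every $\xi\in\mathbb R^p$. Integrating over $\xi\sim\mathcal N(0,I/(2v))$ gives
$$\mathbb E\exp\Big(\frac{\|\sum_tc_tw_t\|^2}{4v}\Big)\le2^{p/2}.$$
The squared norm therefore exceeds $8pv$ with probability at most $e^{-p}\le e^{-\theta}$. Take $v=\bar G$ for (iii) and $v=4n$ for (iv).

Now suppose that the event in (7) occurs and that (iii) and (iv) do not. Since $s^2\bar G\le1$,
$$\|S_\nu\|\le s\|a\|\bar G+\sqrt{8p\bar G}\le5\sqrt{p\bar G},$$
$$\|S_\nu-\hat S_\nu\|\le s\|a\|\sqrt{4n\bar G}+\sqrt{32pn}\le10\sqrt{pn}.$$
If $\nu<T$, then time $\nu+1$ can fail to be regular only through $D_{\nu+1}>4n$, so (i) occurs. If $\nu=T$, then (ii) occurs. This proves (7), and completes the proofs of Lemma B.2 and both theorems. ∎

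## Appendix C. Limitations

- **Small budgets.** The lower bounds hold for every $n$, but the upper bounds need the budgets in Theorem 4.1. In the forward model this is a restriction only by a constant factor, since the risk is infinite when $n<d$. We do not determine the two-sided rate when $r\lesssim n\ll r\ell$.
- **Few rounds.** Theorem 4.2 identifies the order of the number of rounds needed in the square two-sided problem. We do not claim that the constant in the exponent of $\ell_L$ is sharp.
- **Model.** We assume Gaussian noise, a known rank bound and inputs in a Euclidean ball. The lower bounds extend to any smaller input set, but the upper bounds need not extend to sparse or nonnegative inputs.
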